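# Worst-case multiplicative complexity of hypercomplex numbers with arbitrary table coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiplication of hypercomplex numbers of dimension $N=2^\nu$ whose units obey $e_pe_q=F(p,q)e_{p\oplus q}$, where the real coefficients $F(p,q)$ are fixed but arbitrary. Only products of two input-dependent quantities are counted, and the schoolbook method uses $N^2$ of them. We show that $O(N^{1.729})$ multiplications suffice for every table, and that almost every real table requires at least $N^{3/2}/500$. If $\oplus$ is replaced by the operation of any abelian group of order $N$, the bounds are $N^{9/5+o(1)}$ and $N^{3/2}/500$. For $N$-dimensional algebras graded by an elementary abelian 2-group of order $h$, with components of equal dimension at least $2^{\sqrt h}$, we determine the worst-case complexity up to a constant factor: it is $\Theta(N^2/\sqrt h)$. The lower bounds combine differentiation of an algorithm with a local lemma for subspaces. They also show that $n\times n$ matrix multiplication with generic weights has border rank at least $n^{5/2}/500$.

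## 1. Introduction

Hypercomplex numbers are used in signal processing, computer graphics and neural networks, and their multiplication is much more expensive than their addition. In the usual systems the product of two units is a multiple of a third, whose index is the bitwise sum of the first two indices [1]. The systems differ only in the coefficients of this table.

Savings have mostly been found for one system at a time. Cariow, Cariowa and Knapiński [2] multiply hyperbolic octonions with 26 real multiplications instead of 64. They split the multiplicand matrix into a structured part and a sparse part. A uniform version of this method uses $N(N-1)/2+2$ multiplications [3]. Recently Lemley [4] obtained $O(N\log N)$ operations for the Cayley–Dickson algebras by using their recursive structure.

Other tables need not have such a structure. Already the table of [2] is not of Cayley–Dickson type: it has $e_1^2=-1$ and $e_1(e_1\varepsilon_4)=\varepsilon_4$, so it is not alternative. This raises a general question. How much can be saved because of the shape of the table alone, whatever its coefficients are?

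A generic bilinear map in dimension $N$ needs about $N^2/3$ multiplications [5]. A table has only $N^2$ coefficients, however, and the same parameter count gives only $N/3$. For explicit tensors with supports of this type, the known border rank bounds are $2.02N$ [6] and, in a block version, $3N-o(N)$ [7]. We have found neither a superlinear lower bound nor a general power saving over the reals in the literature on these tables.

In this paper we prove both, and we show that the two bounds meet for graded algebras with large components. The main new tool is the lower bound argument of Section 4.2. The algorithms draw on communication protocols [8–10] and on sums-of-squares formulas [11, 12].

## 2. Preliminary Remarks

Let $G$ be an abelian group of order $N$. A *table* over $G$ is a function $F:G\times G\to\mathbb R$, and it defines the multiplication

$$e_pe_q=F(p,q)\,e_{p+q}.$$

No associativity is assumed. We call the table *dyadic* if $G=\mathbb Z_2^\nu$, and a *sign table* if all its values are $\pm1$.

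The product of $x=\sum x_pe_p$ and $y=\sum y_qe_q$ is the matrix–vector product $\mathbf M(y)x$, where

$$\mathbf M(y)_{r,p}=F(p,r-p)\,y_{r-p}.$$

We encode it by the trilinear form $T_F=z^{T}\mathbf M(y)x$.

The *rank* $R(T)$ of a real trilinear form is the least $s$ such that $T=\sum_{a=1}^su_a(x)v_a(y)w_a(z)$ with real linear forms $u_a,v_a,w_a$. It is the least number of real multiplications in a bilinear algorithm, when additions and multiplications by constants are free. Any arithmetic program needs at least $R(T)/2$ nonscalar multiplications and divisions [13, Ch. 14].

Taking real parts shows that $R(T)$ is at most four times the complex rank. The *border rank* $\underline R(T)\le R(T)$ is the least $s$ such that $T$ is a limit of forms of complex rank at most $s$. "Almost every" means "outside a proper algebraic subset".

More generally, let $H$ be an abelian group of order $h$. An *$H$-graded algebra* with components of dimension $b$ has total dimension $N=hb$ and trilinear form

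$$T=\sum_{p,q\in H}\ \sum_{i,j,l=1}^{b}F_{ijl}(p,q)\,x_{p,i}\,y_{q,j}\,z_{p+q,l}. \tag{1}$$

Tables are the case $b=1$. Let $R_{\max}(H,b)$ be the largest rank of a real form (1).

We shall prove the following statements.

**Theorem 1.** *Let $G$ be an abelian group of order $N$.*

*(a) Every dyadic table satisfies $R(T_F)=O(N^{\tau}\log^2N)$, where $\tau=3-\log_2(1+\sqrt2)<1.729$.*

*(b) Every table over $G$ satisfies $R(T_F)\le N^{9/5+o(1)}$, uniformly in $G$ and $F$.*

*(c) Almost every table over $G$ satisfies $\underline R(T_F)\ge N^{3/2}/500$.*

*(d) If $G=\mathbb Z_2^\nu$ and $3\mid\nu$, then all but a fraction of at most $2^{-N^2/2}$ of the sign tables satisfy $R(T_F)>N^{4/3}/60$.*

Requiring $e_0$ to be an identity does not affect (c) or (d). Rescaling the variables turns a table without zeros into $F(p,q)F(0,0)/(F(p,0)F(0,q))$, and this preserves rank and border rank.

**Theorem 2.** *Let $H$ be an abelian group of order $h$, and let $N=hb$.*

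*(a) Almost every form (1) has border rank at least $N^2/(500\sqrt h)$.*

*(b) If $H=\mathbb Z_2^\nu$ and $b\ge2^{\sqrt h}$, then*

$$\frac{N^2}{500\sqrt h}\le R_{\max}(H,b)\le\frac{6N^2}{\sqrt h}.$$

*(c) Fix an integer $C\ge1$. If $b\ge h^C$, then $R_{\max}(H,b)\le N^2h^{-1/2+1/(4C)+o(1)}$ as $h\to\infty$.*

The lower bound needs no group structure. Call a set $\Phi\subseteq[n]^3$ a *$d$-regular pattern*, where $d\ge1$, if two conditions hold:

- two different triples of $\Phi$ agree in at most one coordinate;
- every value occurs exactly $d$ times in each coordinate.

**Theorem 3.** *Let $\Phi\subseteq[n]^3$ be a $d$-regular pattern and let $b\ge1$. For almost every choice of real or complex coefficients, the form*

$$\sum_{(p,q,r)\in\Phi}\ \sum_{i,j,l=1}^bF_{ijl}(p,q,r)\,x_{p,i}\,y_{q,j}\,z_{r,l} \tag{2}$$

*has border rank at least $b^2n\sqrt d/500$.*

## 3. Synthesis of rationalized algorithms for arbitrary coefficients

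### 3.1. Splitting the multiplicand matrix

As in [2], we write the multiplicand matrix as a sum of two cheaper matrices. Here the entries of each column of the first summand span a small space of linear forms. The same holds for each row of the second summand. Pudlák, Rödl and Sgall [8] used decompositions of this kind to relate tensor ranks to communication protocols.

**Lemma 1.** *Let $U_p$ and $U'_r$ be spaces of linear forms in $y$, indexed by the columns and the rows of a matrix $\mathbf M(y)$. If $\mathbf M(y)_{r,p}\in U_p+U'_r$ for all $p,r$, then $z^T\mathbf M(y)x$ has rank at most $\sum_p\dim U_p+\sum_r\dim U'_r$. This holds over $\mathbb R$ and over $\mathbb C$.*

*Proof.* Write $\mathbf M=\mathbf M'+\mathbf M''$ with $\mathbf M'_{r,p}\in U_p$ and $\mathbf M''_{r,p}\in U'_r$. Expand column $p$ of $\mathbf M'$ in a basis of $U_p$. This writes $x_p\sum_rz_r\mathbf M'_{r,p}$ as a sum of $\dim U_p$ products of linear forms. The rows of $\mathbf M''$ are treated in the same way. ∎

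For a table it therefore suffices to arrange that $y_{r-p}\in U_p+U'_r$. This condition does not involve $F$.

### 3.2. Dyadic tables

We adapt the polynomial protocol of [9] and its covering refinement [10], which work over $\mathbb F_2$. Restricting it to Hamming spheres makes it valid over $\mathbb R$ up to known signs.

Identify $G=\mathbb Z_2^\nu$ with $\{0,1\}^\nu\subset\mathbb R^\nu$ and with the subsets of $[\nu]$. Write $\oplus$ for the group operation and $u^S=\prod_{i\in S}u_i$. Fix $d\le\nu$, and for $g\in G$ put

$$f_g(u)=\sum_{|S|=d}y_{g\oplus S}\,u^S .$$

Suppose that $p\oplus r$ is at Hamming distance $d$ from $g$, and let $p'=p\oplus g$. The real vector $p'-r$ has entries $\pm1$ on the set $p\oplus r\oplus g$ and zeros elsewhere. Exactly one monomial survives, so

$$f_g(p'-r)=\pm y_{p\oplus r}.$$

Now expand $f_g(p'-r)$ in the coordinates of $p'$ and $r$. Every term has degree at most $d/2$ in $r$, or else degree less than $d/2$ in $p'$. Hence

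$$\pm y_{p\oplus r}=\sum_{|S|\le d/2}(-r)^S\,(\partial^Sf_g)(p\oplus g)+\sum_{|S|<d/2}(p\oplus g)^S\,(\partial^Sf_g)(-r).$$

Choose $\Gamma\subseteq G$ so that every element of $G$ is at distance exactly $d$ from some $g\in\Gamma$. Let $U_p$ be spanned by the forms $(\partial^Sf_g)(p\oplus g)$, and $U'_r$ by the forms $(\partial^Sf_g)(-r)$, where $g\in\Gamma$ and $|S|\le d/2$. Lemma 1 gives

$$R(T_F)\le2N\,|\Gamma|\sum_{j\le d/2}\binom\nu j. \tag{3}$$

### 3.3. Graded algebras

The second algorithm uses two ingredients.

A *matrix model* of $H$ of size $k$ consists of $k\times k$ matrices $A_p,B_p,C_p$ for $p\in H$, such that

$$\operatorname{tr}(C_rA_pB_q)\ne0\iff r=p+q .$$

A *Hurwitz system* of size $[b,k,\rho]$ consists of $\rho\times k$ matrices $P_j,Q'_j$ and $k\times\rho$ matrices $Q_j,P'_j$ for $1\le j\le b$, such that

$$Q_jP_{j'}+P'_{j'}Q'_j=\delta_{jj'}\mathbf I_k. \tag{4}$$

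These are nonsymmetric versions of the Hurwitz equations for sums-of-squares formulas. Deleting matrices, or rows and columns, decreases $b$ or $k$. Padding with zeros combines systems of sizes $[b_1,k,\rho_1]$ and $[b_2,k,\rho_2]$ into one of size $[b_1+b_2,k,\rho_1+\rho_2]$.

**Lemma 2.** *Suppose that $H$ has a matrix model of size $k$ and that a Hurwitz system of size $[b,k,\rho]$ exists, both over $\mathbb R$ or both over $\mathbb C$. Then every form (1) has rank at most $2Nk\rho$ over that field.*

*Proof.* Put

$$Y_j=\sum_qy_{q,j}B_q,\qquad \Lambda_p=\sum_{j}P_jA_pY_j,\qquad\Lambda'_r=\sum_jY_jC_rP'_j .$$

Insert (4) between $C_r$ and $A_pY_{j'}$, take the trace and sum over $j'$. This gives

$$\operatorname{tr}(C_rA_pY_j)=\operatorname{tr}(C_rQ_j\Lambda_p)+\operatorname{tr}(\Lambda'_rQ'_jA_p).$$

The left side is a nonzero multiple of $y_{r-p,j}$.

Let $U_p$ be the span of the $k\rho$ entries of $\Lambda_p$, and let $U'_r$ be the span of the $k\rho$ entries of $\Lambda'_r$. Then $y_{r-p,j}\in U_p+U'_r$ for every $j$. So the coefficient of $x_{p,i}z_{r,l}$ in (1) lies in $U_p+U'_r$. Apply Lemma 1 with the space $U_p$ for each column $(p,i)$ and the space $U'_r$ for each row $(r,l)$. ∎

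### 3.4. Construction of the ingredients

Let $X=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix}$.

**Lemma 3.** *The group $\mathbb Z_2^{2m}$ has a real matrix model of size $2^m$. Every abelian group of order at most $h$ has a complex matrix model of size $h^{1/2+o(1)}$.*

*Proof.* In the first case take $A_p=B_p=C_p=\bigotimes_{i=1}^mX^{p_i}Z^{p_{m+i}}$. These matrices multiply according to the group law up to sign, and only the identity has nonzero trace.

In the second case we use the Ruzsa–Szemerédi construction. By Behrend's theorem [14], there is a set $D\subseteq[m]$ of size $m^{1-o(1)}$ with no nontrivial three-term arithmetic progression. For $\sigma=(i,\delta)\in[m]\times D$, consider the matrix units of order $3m$

$$A^\sigma=E_{i,\,i+\delta},\qquad B^\sigma=E_{i+\delta,\,i+2\delta},\qquad C^\sigma=E_{i+2\delta,\,i}.$$

If $\operatorname{tr}(C^{\sigma''}A^\sigma B^{\sigma'})\ne0$, then $\delta+\delta'=2\delta''$, and this forces $\sigma=\sigma'=\sigma''$. In that case the trace is 1.

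Take $m=h^{1/2+o(1)}$ with $m|D|\ge h$, and label the characters $\chi$ of the group by distinct pairs $\sigma$. Put

$$A_p=\sum_\chi\chi(p)A^\chi,\qquad B_q=\sum_\chi\chi(q)B^\chi,\qquad C_r=\sum_\chi\chi(-r)C^\chi .$$

Then $\operatorname{tr}(C_rA_pB_q)=\sum_\chi\chi(p+q-r)$, which is nonzero exactly when $r=p+q$. ∎

The next lemma is the classical Hurwitz–Radon construction.

**Lemma 4.** *If $b\ge2^k$, there is a real Hurwitz system of size $[b,k,\rho]$ with $\rho\le2b$.*

*Proof.* The matrices $Z^{\otimes(i-1)}\otimes X\otimes\mathbf I_2^{\otimes(k-i)}$, for $1\le i\le k$, are symmetric anticommuting involutions. Direct sums give such matrices $\gamma_1,\dots,\gamma_k$ of order $\rho=2^k\lceil b/2^k\rceil$.

Let the $i$-th column of $P_j$ be the $j$-th column of $\gamma_i$. The $(i,i')$ entry of $P_j^TP_{j'}+P_{j'}^TP_j$ is the $(j,j')$ entry of $\gamma_i\gamma_{i'}+\gamma_{i'}\gamma_i$, which is $2\delta_{ii'}\delta_{jj'}$. Take $Q_j=P_j^T/2$, $P'_j=P_j^T$ and $Q'_j=P_j/2$. ∎

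We also need systems in which $b$ is only a power of $k$. Hrubeš [11] found the first power saving for sums-of-squares formulas. Formulas whose length is governed by the partition function appear in [12, Theorem 35]. The following is an unbalanced statement of that kind, which we prove in the form we need.

**Lemma 5.** *As $b,k\to\infty$, there are complex Hurwitz systems of size $[b,k,\rho]$ with*

$$\log\rho\le(1+o(1))\sqrt{\log^2b+\log^2k}.$$

*Proof.* We use the Heisenberg vertex algebra [15, Chs. 3–4]. Let $V=\mathbb C[\xi_1,\xi_2,\dots]$ with $\deg\xi_n=n$. Its degree-$n$ part $V_n$ has dimension $\mathfrak p(n)$, the number of partitions of $n$, and $V_n=0$ for $n<0$. Put

$$\alpha(t)=\sum_{n\ge1}\Big(\xi_nt^{n-1}+n\frac{\partial}{\partial\xi_n}t^{-n-1}\Big).$$

For a monomial $u=\xi_{m_1}\cdots\xi_{m_s}$, define operators $u_{(m)}$ on $V$ by

$$\sum_{m\in\mathbb Z}u_{(m)}t^{-m-1}=\ :\!\prod_{i=1}^s\frac{\alpha^{(m_i-1)}(t)}{(m_i-1)!}\!:$$

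and extend linearly in $u$. Here $\alpha^{(j)}$ is the $j$-th derivative in $t$, and the colons mean that all the $\partial/\partial\xi_n$ are moved to the right.

For $u\in V_E$, the operator $u_{(m)}$ maps $V_n$ to $V_{n+E-m-1}$. Also $1_{(-1)}$ is the identity. The result we quote is Borcherds' commutator formula:

$$[u_{(m)},v_{(m')}]=\sum_{j\ge0}\binom mj\,(u_{(j)}v)_{(m+m'-j)}. \tag{5}$$

Fix $E\ge1$ and put $\ell=2E-1$. For $u,v\in V_E$ we have $u_{(j)}v=0$ when $j>\ell$. Moreover $\langle u,v\rangle:=u_{(\ell)}v$ lies in $V_0=\mathbb C$.

We first check that this pairing is nondegenerate. Let $u=\xi_{m_1}\cdots\xi_{m_s}$ and $v=\xi_{n_1}\cdots\xi_{n_{s'}}$. Only the pure differentiation terms contribute to a constant. So the pairing vanishes unless $s=s'$, and then it equals $(-1)^{E-s}$ times the permanent of $(K(m_i,n_j))_{i,j}$, where

$$K(m,n)=\frac{(m+n-1)!}{(m-1)!\,(n-1)!}=\int_0^\infty\frac{t^{m-1}}{(m-1)!}\,\frac{t^{n-1}}{(n-1)!}\,te^{-t}\,dt .$$

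Thus $K$ is the Gram matrix of linearly independent functions. For fixed $s$, the permanents form the Gram matrix of distinct monomials in the $s$-th symmetric power of their span. That matrix is positive definite. We may therefore choose bases $u_j$ and $v_j$ of $V_E$ with $\langle u_j,v_{j'}\rangle=\delta_{jj'}$.

Put $m'=\ell-1-m$ in (5). The right side is then a polynomial in $m$ whose top term is $\binom m\ell\langle u,v\rangle\mathbf I$. Taking the $\ell$-th finite difference, with $c_m=(-1)^{\ell-m}\binom\ell m$, gives

$$\sum_{m=0}^{\ell}c_m\,[u_{(m)},v_{(\ell-1-m)}]=\langle u,v\rangle\,\mathbf I. \tag{6}$$

Apply (6) to $V_{E'}$. All intermediate vectors lie in $W=V_0\oplus\dots\oplus V_{E+E'}$. Define maps $V_{E'}\to W$ by

$$P_j=\sum_{m=0}^\ell(v_j)_{(\ell-1-m)},\qquad Q'_j=\sum_{m=0}^\ell(u_j)_{(m)} .$$

In each sum, different values of $m$ land in different degrees. So we can define maps $W\to V_{E'}$ as follows, for $0\le m\le\ell$:

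- $Q_j$ acts on $V_{E'+m+1-E}$ as $c_m(u_j)_{(m)}$;
- $P'_j$ acts on $V_{E'+E-m-1}$ as $-c_m(v_j)_{(\ell-1-m)}$.

Both maps are zero on the other summands. Now (6) is exactly (4), and the system has size $[\mathfrak p(E),\mathfrak p(E'),\rho]$ with

$$\rho\le(E+E'+1)\,\mathfrak p(E+E').$$

Take $E$ and $E'$ minimal with $\mathfrak p(E)\ge b$ and $\mathfrak p(E')\ge k$. The Hardy–Ramanujan estimate $\log\mathfrak p(n)\sim\pi\sqrt{2n/3}$ finishes the proof. ∎

## 4. Estimation of computational complexity

### 4.1. The number of multiplications in the algorithms

**Proof of Theorem 1(a).** Choose more than $N\ln N/\binom\nu d$ centres uniformly at random. The expected number of points missed by their spheres of radius $d$ is less than one. So we may take $|\Gamma|\le1+N\ln N/\binom\nu d$ in (3).

Let $\lambda=1-1/\sqrt2$ and $d=\lfloor\lambda\nu\rfloor$, and let $\mathcal H$ be the binary entropy. Then

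$$\binom\nu d=\Omega\big(N^{\mathcal H(\lambda)}/\nu\big),\qquad\sum_{j\le d/2}\binom\nu j\le N^{\mathcal H(\lambda/2)} .$$

Since $\mathcal H(\lambda)-\mathcal H(\lambda/2)=\log_2(1+\sqrt2)-1$, the bound (3) is $O(N^\tau\log^2N)$. ∎

**Proof of Theorem 1(b).** Write $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_s}$ and let $b=\lceil N^{2/5}\rceil$. We may assume $b<N$. Choose $j$ so that $m=n_1\cdots n_{j-1}$ satisfies $m\le b<mn_j$, and put $\ell=\lfloor b/m\rfloor$. Using representatives $0\le p_j<n_j$, define

$$\varphi(p)=(\lfloor p_j/\ell\rfloor,p_{j+1},\dots,p_s)\in H=\mathbb Z_{\lceil n_j/\ell\rceil}\times\mathbb Z_{n_{j+1}}\times\dots\times\mathbb Z_{n_s}.$$

The fibres of $\varphi$ have at most $b$ elements, and $|H|\le2N/(m\ell)\le4N/b$.

The difference $\varphi(p+q)-\varphi(p)-\varphi(q)$ takes at most two values when $p_j+q_j<n_j$, and at most three values otherwise. Group the terms of $T_F$ by this value and shift the degrees of the $z$-variables accordingly. This writes $T_F$ as a sum of at most five forms (1), each of dimension at most $4N$.

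Lemma 3 gives $k=N^{3/10+o(1)}$. Lemma 5 gives $\rho\le N^{1/2+o(1)}$, because $(2/5)^2+(3/10)^2=(1/2)^2$. By Lemma 2,

$$R(T_F)=O(Nk\rho)\le N^{9/5+o(1)}.\qquad ∎$$

**Proof of the upper bounds in Theorem 2.** For (b), let $k=2^{\lfloor\nu/2\rfloor}$, so that $\sqrt{h/2}\le k\le\sqrt h$. The algebra is also graded by a quotient of $H$ of order $k^2$, with components of dimension $b'=N/k^2\ge2^k$. Lemmas 2, 3 and 4 give real rank at most

$$2Nk\cdot2b'=4N^2/k\le6N^2/\sqrt h .$$

For (c), take $k=h^{1/2+o(1)}$ from Lemma 3, so that $k^C\le b$ for large $h$. Lemma 5 gives a system of size $[k^C,k,\rho_0]$ with $\rho_0\le k^{C+1/(2C)+o(1)}$. Combining $\lceil b/k^C\rceil$ copies gives a system of size $[b,k,\rho]$ with $\rho\le b\,k^{1/(2C)+o(1)}$. Lemma 2 bounds the rank by

$$Nb\,h^{1/2+1/(4C)+o(1)}=N^2h^{-1/2+1/(4C)+o(1)}.\qquad ∎$$

### 4.2. A lower bound for all algorithms

We now prove Theorem 3. A short algorithm for generic coefficients expresses every monomial of the pattern through a few two-factor tensors. We compare the two descriptions in a large tensor power. A few two-factor tensors must leave a large quotient there, while the monomials of the pattern leave only a small one.

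Put $N=nb$. Let $L$ be the complex space of forms (2), with monomial basis $\{\mathbf e_\omega:\omega\in\Omega\}$. Let $s$ be the largest border rank on $L$. The forms in $L$ of smaller border rank make up a proper algebraic subset, and its real points are a proper algebraic subset of the real forms. So it suffices to bound $s$.

The space $L$ has dimension $ndb^3$ and lies in a variety of dimension at most $3sN$. Hence $s\ge db^2/3$, which proves the theorem if $n/\sqrt d<150$. From now on assume $n/\sqrt d\ge150$, and put

$$t=\lfloor n/\sqrt d\rfloor,\qquad\eta=s/N^2 .$$

Then $t\ge150$ and $0.98\le dt^2/n^2\le1$. We shall show that

$$\eta\ge\frac1{490\,t}, \tag{7}$$

which gives $s\ge b^2n\sqrt d/490$. We may assume that $\eta\le1/(16t)$.

**Step 1: differentiating the algorithm.** This is a border version of Terracini's tangent space argument. Let $F_\omega$ be indeterminates, let $\Bbbk$ be the algebraic closure of $\mathbb C(F_\omega:\omega\in\Omega)$, and put $T=\sum_\omega F_\omega\mathbf e_\omega$.

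The equations for border rank at most $s$ over $\Bbbk$ are spanned by those over $\mathbb C$. The latter vanish on $L$, and therefore at $T$. Over an algebraically closed field, Alder's theorem [13, Ch. 20] identifies border rank with approximation in a formal parameter. It gives vectors $u_a,v_a,w_a\in\Bbbk[\varepsilon,\varepsilon^{-1}]^N$ with

$$\sum_{a=1}^su_a\otimes v_a\otimes w_a=T+O(\varepsilon),$$

where $O(\varepsilon)$ denotes a tensor with entries in $\varepsilon\Bbbk[\varepsilon]$.

In characteristic zero, the derivation $\partial=\partial/\partial F_\omega$ extends to $\Bbbk$. Extend it further by $\partial\varepsilon=0$. Applying it gives, for every $\omega\in\Omega$,

$$\mathbf e_\omega+O(\varepsilon)=\sum_{a=1}^s\big(\partial u_a\otimes v_a\otimes w_a+u_a\otimes\partial v_a\otimes w_a+u_a\otimes v_a\otimes\partial w_a\big). \tag{8}$$

The undifferentiated pairs $v_a\otimes w_a$, $u_a\otimes w_a$ and $u_a\otimes v_a$ do not depend on $\omega$.

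**Step 2: passing to a tensor power.** Let $\mathbb K=\Bbbk(\varepsilon)$ and $\mathcal V=(\mathbb K^N)^{\otimes3t}$. Divide the $3t$ tensor positions into three kinds, $x$, $y$ and $z$, with $t$ positions of each kind. An *edge* is a pair of positions of different kinds, so there are $3t^2$ edges.

For an edge $e$ of kinds $x$ and $y$, let $W_e\subseteq\mathcal V$ be spanned by the tensors that have some $u_a\otimes v_a$ in the positions of $e$ and arbitrary factors elsewhere. For the other edges use $u_a\otimes w_a$ or $v_a\otimes w_a$ in the same way. For a set $S$ of edges put

$$W_S=\sum_{e\in S}W_e,\qquad f(S)=\frac{\dim(\mathcal V/W_S)}{\dim\mathcal V}.$$

Let $S^*$ be the set of all edges.

The standard basis of $\mathcal V$ is indexed by words $\sigma\in([n]\times[b])^{3t}$. Call a word *free* if no three of its positions, one of each kind, carry an element of $\Omega$.

If $\sigma$ is not free, place (8) in three such positions and the basis vectors prescribed by $\sigma$ in the others. This gives a vector $\mathbf e_\sigma+O(\varepsilon)$ in $W_{S^*}$. These vectors, one for each non-free word, are linearly independent over $\mathbb K$, because they are independent at $\varepsilon=0$. Therefore

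$$f(S^*)\le\Pr[\text{a uniformly random word is free}]. \tag{9}$$

**Step 3: the quotient is large.** We use the induction of the quantum Lovász local lemma of Ambainis, Kempe and Sattath [16], which works over any field. We claim that for all $S$ and all $e\notin S$,

$$f(S\cup\{e\})\ge(1-2\eta)f(S). \tag{10}$$

We argue by induction on $|S|$. Let $S'$ consist of the edges of $S$ that are disjoint from $e$. Then $\mathcal V/W_{S'}$ has the form $(\mathbb K^N\otimes\mathbb K^N)\otimes\mathcal Q$, where the first two factors are the positions of $e$. The image of $W_e$ in this quotient has dimension at most $s\dim\mathcal Q$. Its image in the further quotient $\mathcal V/W_S$ is no larger. Hence

$$f(S)-f(S\cup\{e\})\le\eta f(S').$$

At most $4t$ edges meet $e$. Add the edges of $S\setminus S'$ to $S'$ one at a time and apply the induction hypothesis at each step. This gives

$$f(S)\ge(1-2\eta)^{4t}f(S')\ge(1-8\eta t)f(S')\ge\tfrac12f(S').$$

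The last two displays imply (10). Since $f(\varnothing)=1$ and $2\eta\le1/8$, we obtain

$$f(S^*)\ge(1-2\eta)^{3t^2}\ge\exp(-7\eta t^2). \tag{11}$$

**Step 4: free words are rare.** Freeness depends only on the $[n]$-components of the letters. Regard these as the first $t$ terms of three independent infinite sequences of uniform elements of $[n]$.

Truncate the three sequences at independent Poisson lengths with mean $t/2$. The resulting sets of values $I_1,I_2,I_3$ are independent. Each contains every element of $[n]$ independently with probability $\theta=1-e^{-t/(2n)}$. Since $t\le n$,

$$\frac{3t}{8n}\le\theta\le\frac t{2n}.$$

By Markov's inequality, all three lengths are at most $t$ with probability at least $1/8$. This event is independent of the word. Thus

$$\Pr[\text{free}]\le8\Pr[\Phi\cap(I_1\times I_2\times I_3)=\varnothing].$$

Janson's inequality [17, Theorem 2.18] bounds the last probability by $\exp(-\mu^2/\Delta)$. Here $\mu$ is the expected number of triples of $\Phi$ in $I_1\times I_2\times I_3$. The quantity $\Delta$ is the expected number of ordered pairs of such triples that agree in some coordinate, equal pairs included. For a $d$-regular pattern,

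$$\mu=nd\theta^3\ge\frac{27}{512}\cdot0.98\,t\ge\frac t{20},\qquad\Delta\le\mu(1+3d\theta^2)\le\frac74\mu .$$

Since $t\ge150$, it follows that

$$\Pr[\text{free}]\le8e^{-t/35}\le e^{-t/70}. \tag{12}$$

Together, (9), (11) and (12) give $7\eta t^2\ge t/70$. This is (7), and Theorem 3 is proved. ∎

The addition table of a group of order $h$ is an $h$-regular pattern with $n=h$. Theorem 3 then gives the bound $b^2h^{3/2}/500=N^2/(500\sqrt h)$. This proves Theorem 2(a) and the lower bound in Theorem 2(b). The case $b=1$ is Theorem 1(c).

Two other families are also covered.

**Corollary 4.** *For almost every choice of weights:*

*(a) the weighted matrix product $\sum_{i,j,l=1}^nF_{ijl}\,x_{ij}y_{jl}z_{li}$ has border rank at least $n^{5/2}/500$;*

*(b) the tight tensor $\sum_{|i|,|j|,|i+j|\le k}F_{ij}\,x_iy_jz_{-i-j}$ studied in [6] has border rank at least $m^{3/2}/4000$, where $m=2k+1$.*

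*Proof.* The support in (a) is an $n$-regular pattern on $n^2$ values.

In (b), put $n=\lfloor k/2\rfloor+1\ge m/4$. Keep only the variables $x_i,y_j$ with $0\le i,j<n$, and identify the $z$-variables whose indices agree modulo $n$. This substitution does not increase border rank, and it produces an arbitrary table over $\mathbb Z_n$. Now apply Theorem 3 to the addition table of $\mathbb Z_n$. ∎

For comparison, the form in (a) has complex rank at most $n^{9/4+o(1)}$ when all weights equal 1 [18]. Changing only the coefficients of matrix multiplication can therefore raise its complexity by a power of $n$.

### 4.3. Sign tables

Differentiation does not apply to a finite set of tables, so here we count instead.

**Proof of Theorem 1(d).** Write $G=K^3$ and $m=|K|^2=N^{2/3}$. Substitute

$$x_p\mapsto x'_{(p_1,p_2)},\qquad y_q\mapsto y'_{(q_2,q_3)},\qquad z_r\mapsto z'_{(r_1,r_3)} .$$

The map $(p,q)\mapsto\big((p_1,p_2),(q_2,q_3),(p_1+q_1,p_3+q_3)\big)$ is a bijection. So the substitution maps the sign tables bijectively onto the $m\times m\times m$ tensors with entries $\pm1$, and it does not increase rank.

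Let $s=\lfloor m^2/60\rfloor$. We may assume $s\ge1$. The entries of a tensor of rank at most $s$ are $m^3$ cubic polynomials in $3sm$ real parameters.

By Warren's theorem [19], $M$ polynomials of degree at most $D$ in $\ell\le M$ variables take at most $(4eDM/\ell)^\ell$ sign patterns without zeros. The number of sign tensors of rank at most $s$ is therefore at most

$$(4em^2/s)^{3sm}\le(240e)^{m^3/20}<2^{m^3/2}.$$

There are $2^{m^3}$ sign tables and $m^3=N^2$, so the claim follows. ∎

## 5. Conclusion

The shape of a dyadic multiplication table saves a power of the dimension, whatever the coefficients are: $O(N^{1.729})$ real multiplications always suffice. It cannot give the quasilinear complexity of the Cayley–Dickson algebras, since almost every real table needs $N^{3/2}/500$ multiplications. For dyadic gradings of order $h$ with components of equal dimension at least $2^{\sqrt h}$, the worst-case saving is exactly of order $\sqrt h$.

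The exact exponent for tables remains open. In the dyadic case it lies between $3/2$ and $1.729$, and for sign tables our lower exponent is only $4/3$. The lower bounds do not exhibit an explicit hard table. The algorithms reduce the number of input-dependent multiplications, and we make no claim that they reduce the total number of arithmetic operations.
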